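\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{nosep,label=(\roman*)}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\scal}[2]{\left\langle {#1},{#2} \right\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\benv}[2]{\overleftarrow{\operatorname{env}}_{#2}^{\,#1}}

\begin{document}

\title{\sf Generalized Bregman distances and mirror descent\\ without a potential}
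\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The analysis of mirror descent relies on a convex potential and its Bregman distance. We show that the $O(1/k)$ rate for convex minimization needs no potential. Let $T$ be any maximally monotone operator on a Banach space, and let the objective be convex and $L$-smooth relative to $T$. Whenever its steps are solvable, mirror descent with kernel $T$, anchored at its starting point, has error at most $(4+o(1))LD/k+O(1/k^2)$ after $k$ steps. Here $D$ is the generalized Bregman distance, built from the Fitzpatrick function of $T$, between the comparison point and the starting point. The constant $4$ is asymptotically optimal among all deterministic black-box methods in high dimension. A proximal version covers nonsmooth convex objectives. In contrast, for monotone variational inequalities, deterministic black-box methods with bounded proximal steps have no dimension-free rate in terms of $D$. Finally, we give a triangular kernel on $\RR^d$ such that every Bregman kernel covering the same class of objectives has a distance whose quadratic growth constant is larger by a factor of order $d$.
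\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:} Primary 90C25; Secondary 47H05, 65K05, 90C60.

\noindent{\bfseries Keywords:} Fitzpatrick function, generalized Bregman distance, generalized Bregman envelope, maximally monotone operator, mirror descent, oracle complexity, relative smoothness.
}

\section{Introduction}

Throughout, $X$ is a real Banach space with dual $X^*$. We write $\Gamma_0(X)$ for the proper lower semicontinuous convex functions on $X$, and $\G(T)$ for the graph of an operator $T\colon X\rightrightarrows X^*$.

In 1967, Bregman \cite{Bre67} attached to a differentiable convex function $f$ the distance
\begin{equation}
\D_f(x,y)=f(x)-f(y)-\scal{x-y}{\nabla f(y)}.
\end{equation}
It governs the mirror descent method of Nemirovski and Yudin \cite{NY83},
\begin{equation}\label{e:MD}
\nabla f(x_{k+1})=\nabla f(x_k)-\tfrac1L\nabla\theta(x_k).
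\end{equation}
If $\theta$ and $Lf-\theta$ are convex, then $\theta(x_k)-\theta(u)\leq L\D_f(u,x_0)/k$; see \cite{BBT17,LFN18}, and \cite{CT93} for the proximal version. This rate is optimal among Bregman first-order methods \cite{DTAB22}. Its proof telescopes a three-point identity for $\D_f$, and so depends on the kernel $\nabla f$ being a gradient.

Burachik and Mart\'inez-Legaz \cite{BM18} defined \emph{generalized Bregman distances} (GBDs) for every maximally monotone operator, by means of its representative functions. Burachik, Dao and Lindstrom studied these distances \cite{BDL21a} and their envelopes and proximity operators \cite{BDL21b}. The latter paper ends with two questions. One asks for descent algorithms, other than the Bregman ones, that can be analysed with GBDs. The other asks whether a GBD can have a computational advantage over its Bregman counterparts.

We answer the first question for every maximally monotone operator $T$. Fix $v_0\in Tx_0$ and consider
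\begin{equation}\label{e:intro}
v_{k+1}=\frac{2}{k+3}\,v_0+\frac{k+1}{k+3}\Big(v_k-\frac1L\nabla\theta(x_k)\Big),\qquad x_{k+1}\in T^{-1}v_{k+1}.
\end{equation}
Suppose that $\theta$ is convex, that $LT-\nabla\theta$ is monotone, and that the steps are solvable. We prove that
\begin{equation}\label{e:introrate}
\theta(x_k)-\theta(u)\leq \frac{(4+o(1))\,L\,\D(u)}{k}+O\Big(\frac1{k^2}\Big),
\quad\text{where}\quad \D(u)=\sup_{(z,w)\in\G(T)}\scal{u-z}{w-v_0}.
\end{equation}
The number $\D(u)$ is the smallest GBD of $T$, namely the one built from its Fitzpatrick function. We assume neither continuity nor strong monotonicity of $T$, and we impose no separate bound on its asymmetry. We also prove a matching lower bound. Consequently, the minimax error of deterministic black-box methods in high dimension is $(4+o(1))LD/k$ on the class where $\D(u)\leq D$ and the initial error is at most $LD$.

Kernels without a potential have been used before. The warped resolvent methods of B\`ui and Combettes \cite{BC20} and Giselsson \cite{Gis21} follow each step with a Hilbert space projection, and their convergence conditions tie the kernel to the Hilbert norm. Closest in aim is the work of Vyas and Bullins \cite{VB26}. They replace the mirror map by an operator and $\D_f$ by a line integral, for which they prove a three-point property. For a nonpotential operator, such an identity contains the circulation around a triangle. Our argument involves no line integrals. To our knowledge, no rate was known under monotonicity of the kernel alone. Fitzpatrick functions have also been used as loss functions \cite{RCDB24}.

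Several ingredients are borrowed. Anchoring is due to Halpern \cite{Hal67}, and weights of size $2/k$ appear in \cite{SS17}. For potential kernels, anchoring in the dual space appears in \cite{FHPF22,KT04}. Regularization by a monotone operator goes back to Browder \cite{Bro66}. Our energy is related to the gap function of best response dynamics in monotone games \cite{HS09}, through the duality between mirror descent and conditional gradients \cite{Bac15}. The quadratic identity that drives it is the one behind the transportation formula for enlargements \cite{BSS99}.

\subsection*{Outline and contributions}

Section~\ref{sec:prelim} recalls GBDs, defines smoothness relative to an operator, and gives examples.

In Section~\ref{sec:descent}, we prove \eqref{e:introrate} for composite objectives. We show that the proximal version, with steps of total length $\Gamma$, does at least as well as the left envelope of \cite{BDL21b} with parameter $\Gamma/4$. We also prove norm convergence of the iterates for strongly monotone kernels on reflexive spaces, under slower anchoring and a solvability condition. An example shows that the anchor cannot be dropped.

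In Section~\ref{sec:optimal}, we prove that the constant $4$ is optimal for deterministic black-box methods. We then show that the proximal rate has no black-box analogue for monotone variational inequalities.

Section~\ref{sec:compare} addresses the second question of \cite{BDL21b}. It gives a class of objectives on $\RR^d$ for which a triangular kernel improves by a factor of order $d$ on the worst-case guarantee of every Bregman kernel that covers the whole class. We conclude in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

From now on, $T\colon X\rightrightarrows X^*$ is maximally monotone, and $(x_0,v_0)\in\G(T)$ is fixed. We call $T$ the \emph{kernel}. It is \emph{$m$-strongly monotone}, where $m>0$, if $\scal{x-y}{v-w}\geq m\|x-y\|^2$ for all $(x,v),(y,w)\in\G(T)$. The normal cone operator of a closed convex set $C$ is denoted by $N_C$.

\subsection{Representative functions and distances}

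The family $\mathcal H(T)$ consists of the convex norm\,$\times$\,weak$^*$ lower semicontinuous functions $h$ on $X\times X^*$ that majorize the duality product and agree with it exactly on $\G(T)$. Its least member is the Fitzpatrick function \cite{Fit88},
\begin{equation}
F_T(x,v)=\scal{x}{v}+\sup_{(z,w)\in\G(T)}\scal{x-z}{w-v}.
\end{equation}
We use the \emph{Fitzpatrick distance}
\begin{equation}\label{e:D}
\D(u):=F_T(u,v_0)-\scal{u}{v_0}=\sup_{(z,w)\in\G(T)}\scal{u-z}{w-v_0}\in[0,+\infty].
\end{equation}
Suppose that $Tx_0=\{v_0\}$. The GBD of $h\in\mathcal H(T)$ is then $\D_T^h(u,x_0)=h(u,v_0)-\scal{u}{v_0}$ for $u\in\dom T$, and $+\infty$ otherwise. The left envelope of a function $\theta$ with parameter $\gamma>0$ is
\begin{equation}
\benv{h}{\gamma,\theta}(x_0)=\inf_{u\in X}\Big(\theta(u)+\frac1\gamma\D_T^h(u,x_0)\Big).
\end{equation}
Since $\D(u)\leq\D_T^h(u,x_0)$, an upper bound in terms of $\D$ holds for every GBD of $T$.

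\subsection{Smoothness relative to an operator}

\begin{definition}\label{d:smooth}
Let $L\geq0$. A function $\varphi\in\Gamma_0(X)$ is \emph{$L$-smooth relative to $T$} if it is finite and G\^ateaux differentiable at every point of $\dom T$ and, for all $(x,v),(y,w)\in\G(T)$,
\begin{equation}\label{e:RS}
\varphi(x)\leq\varphi(y)+\scal{x-y}{\nabla\varphi(y)}+L\scal{x-y}{v-w}.
\end{equation}
\end{definition}

Convexity gives $\D_\varphi(x,y)\leq\scal{x-y}{\nabla\varphi(x)-\nabla\varphi(y)}$. Hence \eqref{e:RS} holds whenever $LT-\nabla\varphi$ is monotone. For $T=\nabla f$, this includes the usual condition that $Lf-\varphi$ be convex.

\subsection{Examples of kernels}

\begin{example}[Potential kernels]
If $T=\nabla f$, then $\D(u)\leq\D_f(u,x_0)$, because $F_T\leq f\oplus f^*$. The left side can be finite when the right side is not. Let $f$ be a $\nu$-self-concordant barrier with minimizer $x_0$. Then $\scal{u-z}{\nabla f(z)}\leq\nu$ for $u,z\in\dom f$ \cite[Theorem~4.2.4]{Nes04}, so $\D\leq\nu$ on the closure of $\dom f$. In this case \eqref{e:introrate} has no factor $\log k$, unlike the bound for \eqref{e:MD} in \cite{DMT26}.
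\end{example}

\begin{example}[Strongly monotone kernels]\label{ex:strong}
Let $T$ be $m$-strongly monotone and let $u^*\in Tu$. For $(z,w)\in\G(T)$, we have $\scal{u-z}{w-v_0}\leq\|u-z\|\|u^*-v_0\|-m\|u-z\|^2$. Therefore
\begin{equation}
\D(u)\leq\frac{\|u^*-v_0\|^2}{4m}.
\end{equation}
Every convex function with $\beta$-Lipschitz gradient is $\beta/(2m)$-smooth relative to $T$. Such a kernel may be imposed by the problem. For instance, $T^{-1}v$ may be the equilibrium of a nonpotential game under linear incentives $v$, chosen by a planner who can only observe equilibria.
\end{example}

\begin{example}[A triangular kernel for the entropy]\label{ex:entropy}
Let $A\in\RR^{d\times d}$ be symmetric positive semidefinite, and let $f(x)=\frac12\scal{x}{Ax}+\sum_i(x_i\log x_i-x_i)$. Inverting $\nabla f$ means solving a coupled nonlinear system. Instead, let $B=(b_{ij})$ be lower triangular with $B+B^\top=A$, and set $Tx=Bx+\log x$. Then $\D_f(x,y)\leq\scal{x-y}{Tx-Ty}$, so a function that is $L$-smooth relative to $f$ in the usual sense satisfies \eqref{e:RS}. The equation $Tx=v$ is solved by one forward sweep:
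\begin{equation}
c_i=v_i-\sum_{j<i}b_{ij}x_j,\qquad x_i=\exp\big(c_i-\mathcal W(b_{ii}e^{c_i})\big),
\end{equation}
where $\mathcal W$ is the Lambert function. For $u\geq0$, monotonicity of $B$ gives $\scal{u-z}{Tz-v_0}\leq\scal{u-z}{\log z-(v_0-Bu)}$. Thus $\D(u)$ is at most the Kullback--Leibler divergence of $u$ from $\exp(v_0-Bu)$, which is finite.
\end{example}

\section{Anchored descent methods}\label{sec:descent}

In this section, $\theta=\varphi+\psi$, where $\varphi$ is $L$-smooth relative to $T$, $\psi\in\Gamma_0(X)$, and $x_0\in\dom\psi$.

\begin{definition}\label{d:method}
Let $\alpha_k\in\left]0,1\right]$ and $\gamma_k>0$ be such that
\begin{equation}\label{e:param}
L\gamma_k\leq1-\alpha_k\quad\text{and}\quad \mu_k:=\alpha_k/\gamma_k\ \text{ is nonincreasing in } k.
\end{equation}
A sequence $(x_k,v_k)_{k\geq0}$ in $\G(T)$ is an \emph{anchored sequence} if, for all $k\geq0$,
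\begin{equation}\label{e:method}
\alpha_kv_0+(1-\alpha_k)v_k-\gamma_k\nabla\varphi(x_k)\in v_{k+1}+\gamma_k\partial\psi(x_{k+1}).
\end{equation}
\end{definition}

Each step evaluates $\nabla\varphi$ once and $(T+\gamma_k\partial\psi)^{-1}$ once. An anchored sequence exists if the operators $T+\gamma_k\partial\psi$ are surjective. This holds, for example, when $X$ is reflexive, these sums are maximally monotone, and $T$ is strongly monotone or has bounded domain; see \cite{Roc70}. Our results apply to every anchored sequence.

The following lemma takes the place of the three-point identity.

\begin{lemma}[Energy inequality]\label{l:energy}
Let $(x_k,v_k)_{k\geq0}$ be an anchored sequence, and let $u\in\dom\theta$ satisfy $\D(u)<+\infty$. Set
\begin{equation}
s_k:=\D(u)+\scal{x_k-u}{v_k-v_0}\quad\text{and}\quad E_k:=\theta(x_k)-\theta(u)+\mu_ks_k.
\end{equation}
Then, for all $k\geq0$, we have $s_k\geq0$ and
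\begin{equation}\label{e:energy}
E_{k+1}\leq(1-\alpha_k)E_k+\alpha_k\mu_k\D(u).
\end{equation}
\end{lemma}
\begin{proof}
Taking $(z,w)=(x_k,v_k)$ in \eqref{e:D} gives $s_k\geq0$. Fix $k$, omit it from $\alpha_k,\gamma_k,\mu_k$, and put
\begin{equation}
a=x_k-u,\quad b=x_{k+1}-u,\quad a^*=v_k-v_0,\quad b^*=v_{k+1}-v_0,\quad \Phi=\scal{a-b}{a^*-b^*}.
\end{equation}
Monotonicity gives $\Phi\geq0$. By \eqref{e:method}, there is $q\in\partial\psi(x_{k+1})$ such that $g:=\nabla\varphi(x_k)+q$ satisfies
\begin{equation}\label{e:g}
\gamma g=(1-\alpha)a^*-b^*.
\end{equation}
For every $z\in X$, convexity and \eqref{e:RS} give
\begin{subequations}
\begin{align}
\theta(z)&\geq\varphi(x_k)+\scal{z-x_k}{\nabla\varphi(x_k)}+\psi(x_{k+1})+\scal{z-x_{k+1}}{q}\\
&\geq\theta(x_{k+1})-L\Phi+\scal{z-x_{k+1}}{g}.
\end{align}
\end{subequations}
Average the cases $z=x_k$ and $z=u$ with weights $1-\alpha$ and $\alpha$. By \eqref{e:g},
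\begin{equation}\label{e:avg}
(1-\alpha)\big(\theta(x_k)-\theta(u)\big)\geq\theta(x_{k+1})-\theta(u)-L\Phi+\frac1\gamma\scal{(1-\alpha)a-b}{(1-\alpha)a^*-b^*}.
\end{equation}
Because of the anchor, the primal and dual factors in the last term have the same coefficients. The two mixed products $\scal{a}{b^*}$ and $\scal{b}{a^*}$ therefore occur only through their sum, and
\begin{subequations}
\begin{align}
\scal{(1-\alpha)a-b}{(1-\alpha)a^*-b^*}&=(1-\alpha)\Phi+\alpha\scal{b}{b^*}-\alpha(1-\alpha)\scal{a}{a^*}\\
&=(1-\alpha)\Phi+\alpha s_{k+1}-\alpha(1-\alpha)s_k-\alpha^2\D(u).
\end{align}
\end{subequations}
Substituting this into \eqref{e:avg} yields
\begin{equation}
\theta(x_{k+1})-\theta(u)+\mu s_{k+1}+\Big(\frac{1-\alpha}{\gamma}-L\Big)\Phi\leq(1-\alpha)E_k+\alpha\mu\D(u).
\end{equation}
By \eqref{e:param}, the left side is at least $E_{k+1}$.
\end{proof}

\begin{theorem}[Rates for arbitrary monotone kernels]\label{t:rate}
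Let $(x_k,v_k)_{k\geq0}$ be an anchored sequence, and let $u\in\dom\theta$ satisfy $\D(u)<+\infty$. Then the following hold for all $k\geq1$:
\begin{enumerate}
\item\label{t:rate_grad}
Suppose that $L>0$, $\alpha_j=2/(j+3)$, and $\gamma_j=(1-\alpha_j)/L$. Then
\begin{equation}\label{e:rate}
\theta(x_k)-\theta(u)\leq\frac{4L\,\D(u)\,(k+2+\log k)+2\big(\theta(x_0)-\theta(u)\big)}{(k+1)(k+2)}.
\end{equation}
\item\label{t:rate_prox}
Suppose that $\varphi=0$ and $L=0$, and let the steps $\gamma_j>0$ be arbitrary. Put $\Gamma_j=\sum_{i<j}\gamma_i$ and $t_j=\max\{\Gamma_{j+1},2\gamma_0,\dots,2\gamma_j\}$, and suppose that $\alpha_j=2\gamma_j/t_j$. Then
\begin{equation}\label{e:rateprox}
\theta(x_k)-\theta(u)\leq\frac{4\,\D(u)}{\Gamma_k}.
\end{equation}
Consequently, if $Tx_0=\{v_0\}$, then $\theta(x_k)\leq\benv{h}{\Gamma_k/4,\theta}(x_0)$ for every $h\in\mathcal H(T)$.
\end{enumerate}
\end{theorem}
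\begin{proof}
Both parameter choices satisfy \eqref{e:param}. Since $s_k\geq0$, it suffices to bound $E_k$.

\ref{t:rate_grad}: Here $\mu_j=2L/(j+1)$. With $A_j=(j+1)(j+2)/2$, inequality \eqref{e:energy} becomes
\begin{equation}
A_{j+1}E_{j+1}\leq A_jE_j+2L\,\D(u)\Big(1+\frac1{j+1}\Big).
\end{equation}
Moreover, $A_0E_0=\theta(x_0)-\theta(u)+2L\D(u)$. Summing over $j<k$ and using $\sum_{j<k}1/(j+1)\leq1+\log k$ gives \eqref{e:rate}.

\ref{t:rate_prox}: Here $\mu_j=2/t_j$. We prove by induction that $E_{j+1}\leq4\D(u)/t_j$. If $t_j=2\gamma_j$, as is the case for $j=0$, then $\alpha_j=1$ and $E_{j+1}\leq2\D(u)/t_j$. If $t_j=t_{j-1}$, then \eqref{e:energy} bounds $E_{j+1}$ by a convex combination of $4\D(u)/t_j$ and $2\D(u)/t_j$. In the remaining case, $t_j=\Gamma_{j+1}$ and $t_{j-1}\geq\Gamma_j=t_j-\gamma_j>0$. Hence
\begin{equation}
E_{j+1}\leq\frac{4\D(u)}{t_j}\Big(\frac{t_j-2\gamma_j}{t_j-\gamma_j}+\frac{\gamma_j}{t_j}\Big)\leq\frac{4\D(u)}{t_j}.
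\end{equation}
As $t_{k-1}\geq\Gamma_k$, this proves \eqref{e:rateprox}. Taking the infimum over $u$ gives the envelope bound.
\end{proof}

When $\psi=0$, part \ref{t:rate_grad} concerns exactly the method \eqref{e:intro}. Neither parameter choice requires knowledge of $\D(u)$.

\begin{remark}[The Fitzpatrick distance is needed for every kernel]\label{r:linear}
Let $T$ be surjective, and apply \eqref{e:intro} to $\theta=\scal{\cdot}{g}$. By induction, $v_k=v_0-kg/(3L)$. Given $(z,w)\in\G(T)$, the choice $g=3L(v_0-w)/k$ allows $x_k=z$, and then
\begin{equation}
\theta(x_k)-\theta(u)=\frac{3L}{k}\scal{u-z}{w-v_0}.
\end{equation}
So, for each such $T$ and each $u$, the worst error over linear objectives is exactly $3L\D(u)/k$. The same computation for \eqref{e:MD}, with $T=\nabla f$ surjective, gives $L\D(u)/k$.
\end{remark}

With slower anchoring, the iterates select a particular solution.

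\begin{theorem}[Norm convergence]\label{t:strong}
Suppose that $X$ is reflexive and that $T$ is $m$-strongly monotone. Let $Z$ be the set of minimizers of $\theta$ over the closed convex hull of $\dom T$. Suppose that $(\bar x,\bar v)\in\G(T)$ satisfies
\begin{equation}\label{e:select}
\bar x\in Z\quad\text{and}\quad\scal{z-\bar x}{\bar v-v_0}\geq0\quad\text{for all }z\in Z.
\end{equation}
Let $(x_k,v_k)_{k\geq0}$ be an anchored sequence with $\mu_k\to0$, $\sum_k\alpha_k=+\infty$, and $\mu_k/\mu_{k+1}=1+o(\alpha_k)$. Then $x_k\to\bar x$ in norm.
\end{theorem}
\begin{proof}
By Example~\ref{ex:strong}, $\D(\bar x)<+\infty$. Apply Lemma~\ref{l:energy} with $u=\bar x$, and note that $\tau_k:=E_k/\mu_k\geq0$. For $\eta\in\left]0,1\right[$ and all large $k$,
\begin{equation}
\tau_{k+1}\leq(1+\eta\alpha_k)\big((1-\alpha_k)\tau_k+\alpha_k\D(\bar x)\big)\leq\big(1-(1-\eta)\alpha_k\big)\tau_k+(1+\eta)\alpha_k\D(\bar x).
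\end{equation}
Since $\sum_k\alpha_k=+\infty$, we get $\limsup\tau_k\leq\frac{1+\eta}{1-\eta}\D(\bar x)$, and hence $\limsup\tau_k\leq\D(\bar x)$. It follows that $\theta(x_k)\to\theta(\bar x)$ and $\limsup\scal{x_k-\bar x}{v_k-v_0}\leq0$. Strong monotonicity gives
\begin{equation}\label{e:sm}
m\|x_k-\bar x\|^2\leq\scal{x_k-\bar x}{v_k-v_0}-\scal{x_k-\bar x}{\bar v-v_0},
\end{equation}
so $(x_k)$ is bounded. Its weak cluster points lie in $Z$, because $\theta$ is weakly lower semicontinuous. By reflexivity and \eqref{e:select}, $\liminf\scal{x_k-\bar x}{\bar v-v_0}\geq0$. The conclusion now follows from \eqref{e:sm}.
\end{proof}

A pair satisfying \eqref{e:select} exists if $\dom T=X$ and $Z\neq\varnothing$, since $T+N_Z$ is then surjective \cite{Roc70}. For $L>0$, suitable parameters are $\mu_k=L(k+1)^{-a}$ with $0<a<1$, $\gamma_k=1/(L+\mu_k)$, and $\alpha_k=\mu_k\gamma_k$.

\begin{example}[The anchor cannot be dropped]\label{ex:rotation}
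Let $J$ be the rotation of $\RR^2$ through a right angle, let $C$ be the closed unit disc, and let $\|x_0\|=1$. We run \eqref{e:method} with $\alpha_j=0$.
\begin{enumerate}
\item
For $\varepsilon\in\left]0,1\right]$, take $T=J+\varepsilon\Id+N_C$, $v_0=Jx_0+\varepsilon x_0$, $\theta=\varphi=\frac\varepsilon2\|\cdot\|^2$, and $\gamma_j=1$. Then $T-\nabla\theta$ is monotone and $\D(0)\leq\|v_0\|\leq\sqrt2$. The iteration is $x_{j+1}=(J+\varepsilon\Id)^{-1}Jx_j$, so $\theta(x_k)=\frac\varepsilon2(1+\varepsilon^2)^{-k}$. For $\varepsilon=k^{-1/2}$, this is at least $1/(2e\sqrt k)$.
\item
Take $T=J+N_C$, $v_0=Jx_0$, $\theta=\psi=\frac12\|\cdot\|^2$, and $\gamma_j=1/(j+1)$. Then $\D(0)\leq1$ and $\sum_j\gamma_j=+\infty$. However, $\|x_k\|^2=\prod_{j<k}(1+\gamma_j^2)^{-1}$ stays away from zero, so the sequence is not minimizing.
\end{enumerate}
\end{example}

\section{Optimality}\label{sec:optimal}

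In this section, $X=\RR^d$, $x_0$ is a fixed unit vector, and $v_0=0$. The kernel $T$ is strongly monotone, so $T^{-1}$ is a single-valued map on $\RR^d$. Its modulus of strong monotonicity may be arbitrarily small.

\begin{definition}[Black-box methods]\label{d:oracle}
The data are a kernel $T$ with a fixed selection, a function $\theta\colon\RR^d\to\RR$, and a continuous monotone map $A\colon\RR^d\to\RR^d$. Let $0\in I\subseteq[0,1]$. A \emph{$k$-round method with steps in $I$} is a deterministic rule which, in each of $k$ rounds,
\begin{enumerate}
\item chooses $y\in\RR^d$, and receives $\theta(y)$, $Ay$, and either the selected element of $Ty$ or the information that $Ty=\varnothing$;
\item then chooses $w\in\RR^d$ and $\gamma\in I$, and receives $(T+\gamma A)^{-1}w$.
\end{enumerate}
Finally it outputs a point $\hat x$. Each choice may depend in any way on the earlier answers. An output outside $\dom T$ has infinite error.
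\end{definition}

For example, $k$ steps of \eqref{e:intro} form a $k$-round method with $A=\nabla\theta$ and $I=\{0\}$.

\subsection{Kernels that reveal one vertex at a time}

Let $n=k+1$, and let $e_1,\dots,e_{n+1}$ be the unit vectors of $\RR^{n+1}$. Denote by $V_j$ the span and by $\Delta_j$ the convex hull of $e_1,\dots,e_j$. Put $V_0=\{0\}$, $\Delta=\Delta_{n+1}$, and $\mathbf 1=(1,\dots,1)$. We call a continuous strongly monotone map $B\colon\RR^{n+1}\to\RR^{n+1}$ a \emph{staircase} if
\begin{equation}\label{e:stair}
(B\xi)_l\geq(B\xi)_j\qquad\text{whenever } \xi\in\Delta_j\text{ and }l>j.
\end{equation}

\begin{lemma}\label{l:stair}
Let $B$ be a staircase and let $T=B+N_\Delta$. Then the following hold:
\begin{enumerate}
\item\label{l:stair_a} If $\xi\in\Delta_j$, then $T\xi\cap V_{j-1}\neq\varnothing$. In particular, $0\in Te_1$.
\item\label{l:stair_b} If $j\leq n$ and $w\in V_j$, then $T^{-1}w\in\Delta_{j+1}$.
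\end{enumerate}
\end{lemma}
\begin{proof}
\ref{l:stair_a}: The cone $N_\Delta(\xi)$ contains $\pm\mathbf 1$, and it contains $-e_l$ for $l>j$. By \eqref{e:stair}, the vector
\begin{equation}
B\xi-(B\xi)_j\mathbf 1-\sum_{l>j}\big((B\xi)_l-(B\xi)_j\big)e_l
\end{equation}
belongs to $T\xi$. It also belongs to $V_{j-1}$.

\ref{l:stair_b}: Let $\xi$ solve the variational inequality for $B-w$ on the compact convex set $\Delta_{j+1}$. This means that $(B\xi-w)_i\geq\scal{\xi}{B\xi-w}$ for all $i\leq j+1$. For $l>j+1$, we have $w_l=w_{j+1}=0$, so \eqref{e:stair} gives $(B\xi-w)_l\geq(B\xi-w)_{j+1}$. Hence $\xi$ solves the variational inequality on $\Delta$, that is, $\xi=T^{-1}w$.
\end{proof}

We hide the coordinates by the resisting oracle technique of \cite{NY83}. Let $U\colon\RR^{n+1}\to\RR^d$ be a linear isometry with $Ue_1=x_0$. It transports data $(T,\theta,A)$ on $\RR^{n+1}$ to
\begin{equation}
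\G(T_U)=\{(U\xi,w):U^\top w\in T\xi\},\qquad\theta_U=\theta\circ U^\top,\qquad A_U=UAU^\top.
\end{equation}
Directly from these definitions,
\begin{equation}
(T_U+\gamma A_U)^{-1}=U(T+\gamma A)^{-1}U^\top.
\end{equation}
The operator $T_U$ is strongly monotone. It is maximal because its inverse is continuous and everywhere defined. Its Fitzpatrick distance at $Uu$ equals that of $T$ at $u$, where $T$ is anchored at $(e_1,0)$. If $T-\nabla\theta$ is monotone, then so is $T_U-\nabla\theta_U$.

\begin{lemma}\label{l:hide}
Suppose that $B+\gamma A$ is a staircase for all $\gamma\in I$, and that $A(V_j)\subseteq V_j$ for all $j\geq1$. Let $T=B+N_\Delta$ and $d\geq3k+3$. Then, for every $k$-round method with steps in $I$, there are an isometry $U$ and a selection of $T_U$ such that the output on $(T_U,\theta_U,A_U)$ lies in $U\Delta_n$ or outside $\dom T_U$.
\end{lemma}
\begin{proof}
At $\xi\in\Delta$, select the vector given by Lemma~\ref{l:stair}\ref{l:stair_a} for the least $j$ with $\xi\in\Delta_j$, and transport it by $U$. We choose the orthonormal columns $a_1=x_0,a_2,\dots,a_{k+2}$ of $U$ while the method runs. Each new column is orthogonal to all queries made before it is chosen.

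At the start of round $j$, the columns $a_1,\dots,a_j$ are fixed. The query $y$ will satisfy $U^\top y\in V_j$, whatever the later columns are. Thus $\theta_U(y)$, $A_Uy$, the answer to whether $y\in U\Delta$, and the selected element of $T_Uy$ depend only on $a_1,\dots,a_j$. After the query $(w,\gamma)$, we choose $a_{j+1}$. Then $U^\top w\in V_j$. By Lemma~\ref{l:stair}\ref{l:stair_b}, applied to $B+\gamma A$, the answer depends only on $a_1,\dots,a_{j+1}$.

At the end, we choose $a_{k+2}$ orthogonal to the $k+1$ earlier columns, the $2k$ queries, and $\hat x$. This is possible because $d\geq3k+3$. All answers are consistent with the resulting $U$. If $\hat x\in U\Delta$, then $\scal{\hat x}{a_{n+1}}=0$ forces $\hat x\in U\Delta_n$.
\end{proof}

\subsection{The optimal constant}

We normalize $L$ and the bound on the distance to $1$, by rescaling $\theta$ and $T$. An \emph{instance} consists of a strongly monotone kernel $T$ with $0\in Tx_0$, a selection of $T$, a continuously differentiable convex function $\theta$ on $\RR^d$, and a minimizer $u\in\dom T$ of $\theta$, such that
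\begin{equation}
T-\nabla\theta\ \text{ is monotone},\qquad\D(u)\leq1,\qquad\theta(x_0)-\theta(u)\leq1.
\end{equation}
Consider $k$-round methods with $A=\nabla\theta$ and $I=\{0\}$. Their queries $w$ are unrestricted, so they may use gradient steps of any length. Let $R_{k,d}$ be the infimum over these methods of the supremum over instances of the error $\theta(\hat x)-\theta(u)$.

\begin{theorem}[Minimax error]\label{t:lower}
For all integers $k,m\geq1$ and $d\geq3k+3$,
\begin{equation}\label{e:minimax}
\frac{4m^2}{(m+1)^2\,(k+1+m+m^2)}\leq R_{k,d}\leq\frac{4k+10+4\log k}{(k+1)(k+2)}.
\end{equation}
Consequently, $R_{k,d}=\big(4+O(k^{-1/3})\big)/k$, uniformly in $d\geq3k+3$, and the method \eqref{e:intro} is asymptotically optimal.
\end{theorem}
\begin{proof}
The upper bound is \eqref{e:rate}. The last assertion follows from \eqref{e:minimax} with $m=\lfloor k^{1/3}\rfloor$. For the lower bound, fix $\delta\in\left]0,1/n\right[$.

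\emph{Step 1: the objective.} Write $t_+=\max\{t,0\}$ and $p(t)=(t_+^2+\delta^2)^{1/2}-\delta$. The function $p$ is convex, nonnegative and continuously differentiable. It satisfies $p(0)=p'(0)=0$ and $0\leq p'\leq1$, and $t-\delta\leq p(t)\leq t$ for $t\geq0$. On $\RR^{n+1}$, define
\begin{equation}
S_l(\xi)=\sum_{\substack{1\leq i\leq n\\ l-m<i\leq l}}p(\xi_i)\quad(1\leq l<n+m),\qquad
\theta(\xi)=\Big(\delta^2+\sum_{l=1}^{n+m-1}\frac{S_l(\xi)^2}{l+m^2}\Big)^{1/2}.
\end{equation}
As a Euclidean norm of nonnegative convex functions, $\theta$ is convex. It is continuously differentiable, and $\partial_i\theta(\xi)=0$ whenever $\xi_i=0$. In particular, $\nabla\theta(V_j)\subseteq V_j$. The point $u=e_{n+1}$ minimizes $\theta$, with $\theta(u)=\delta$. Moreover,
\begin{equation}\label{e:initial}
\theta(e_1)-\theta(u)\leq\Big(\sum_{l=1}^m\frac1{l+m^2}\Big)^{1/2}\leq1.
\end{equation}

\emph{Step 2: estimates on the faces.} Let $j\leq n$ and $\xi\in\Delta_j$. Each index $i\leq n$ occurs in exactly $m$ of the sums $S_l$. Hence $\sum_lS_l(\xi)\geq m(1-n\delta)$. Also, $S_l(\xi)=0$ for $l\geq j+m$, and $\sum_{l=1}^{j+m-1}(l+m^2)\leq\frac12(j+m+m^2)^2$. The Cauchy--Schwarz inequality therefore gives
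\begin{equation}\label{e:face}
\theta(\xi)\geq\frac{\sqrt2\,m(1-n\delta)}{j+m+m^2}.
\end{equation}
An index $i\leq j$ occurs in exactly $(m-j+i)_+$ of the sums $S_j,\dots,S_{j+m-1}$. Using \eqref{e:face} and the inequality $(j+m+m^2)/(j+m^2)\leq(m+1)/m$, we obtain
\begin{equation}\label{e:force}
\partial_j\theta(\xi)=\frac{p'(\xi_j)}{\theta(\xi)}\sum_{l=j}^{j+m-1}\frac{S_l(\xi)}{l+m^2}
\leq c\sum_{i\leq j}(m-j+i)_+\,\xi_i,\qquad c:=\frac{m+1}{\sqrt2\,m^2(1-n\delta)}.
\end{equation}

\emph{Step 3: the kernel.} We offset the derivative \eqref{e:force} by a skew operator. Let $K$ be the skew-symmetric matrix with
\begin{equation}
K_{li}=\delta+c\sum_{t=0}^{l-i-1}(m-t)_+\qquad(l>i).
\end{equation}
Its entries are at most $\delta+\kappa$, where
\begin{equation}
\kappa:=\frac{c\,m(m+1)}2=\frac{(m+1)^2}{2\sqrt2\,m(1-n\delta)}\geq1.
\end{equation}
Put $B=\nabla\theta+K+\delta\Id$ and $T=B+N_\Delta$. Then $B$ is strongly monotone and $T-\nabla\theta$ is monotone. Let $l>j$ and $\xi\in\Delta_j$. We have $K_{li}-K_{ji}\geq c(m-j+i)_+$ for $i<j$, and $K_{lj}-K_{jj}\geq\delta+cm$. Since $\xi_l=0$ and $\partial_l\theta(\xi)=0$, inequality \eqref{e:force} gives
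\begin{equation}
(B\xi)_l-(B\xi)_j=\sum_{i\leq j}(K_{li}-K_{ji})\xi_i-\partial_j\theta(\xi)-\delta\xi_j\geq0.
\end{equation}
Thus $B$ is a staircase.

\emph{Step 4: the distance.} Let $\xi\in\Delta$ and $\nu\in N_\Delta(\xi)$. Then $\scal{u-\xi}{\nu}\leq0$, $\scal{u-\xi}{\nabla\theta(\xi)}\leq\theta(u)-\theta(\xi)\leq0$, and $\scal{\xi}{K\xi}=0$. Hence
\begin{equation}
\scal{u-\xi}{B\xi+\nu}\leq\scal{u}{K\xi}+\delta\scal{u-\xi}{\xi}\leq\kappa+2\delta,
\end{equation}
that is, $\D(u)\leq\kappa+2\delta$.

\emph{Step 5: conclusion.} Divide $B$ and $\theta$ by $\kappa+2\delta$. By Step~4 and \eqref{e:initial}, every transport of the resulting data is an instance. By Lemma~\ref{l:hide} and \eqref{e:face} with $j=n$, every method has error at least
\begin{equation}
\frac1{\kappa+2\delta}\Big(\frac{\sqrt2\,m(1-n\delta)}{n+m+m^2}-\delta\Big)
\end{equation}
on one of these instances. Letting $\delta\downarrow0$ gives the lower bound in \eqref{e:minimax}.
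\end{proof}

\subsection{Variational inequalities}

For a monotone map $A$ and a compact convex set $C=\dom T$, the usual error measure is
\begin{equation}
\operatorname{gap}(x)=\sup_{z\in C}\scal{x-z}{Az}.
\end{equation}
If $A=\nabla\theta$ with $\theta$ convex, then $\scal{x-z}{Az}\leq\theta(x)-\theta(z)$. Theorem~\ref{t:rate}\ref{t:rate_prox} with $\gamma_j=1$ then gives $\operatorname{gap}(x_k)\leq4\sup_C\D/k$. When neither $T$ nor $A$ has a potential, no such bound is possible.

\begin{theorem}[No rate for monotone variational inequalities]\label{t:VI}
Let $k\geq1$ and $d\geq3k+3$, and consider any $k$-round method with $\theta=0$ and steps in $[0,1]$. Then there are a strongly monotone kernel $T$ with compact convex domain $C$ and $0\in Tx_0$, a selection of $T$, and a linear monotone map $A$, such that $\sup_C\D\leq3$ and the output satisfies $\hat x\notin C$ or $\operatorname{gap}(\hat x)\geq1$.
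\end{theorem}
\begin{proof}
On $\RR^{n+1}$, let $K_{li}=\operatorname{sign}(l-i)$, $B=2K+\Id$, and $A=\mathbf 1\mathbf 1^\top-K$. The matrix $A$ is monotone and upper triangular, so $A(V_j)\subseteq V_j$. Let $\gamma\in[0,1]$ and $\xi\in\Delta_j$. The $l$th coordinate of $(B+\gamma A)\xi$ equals $2$ for $l>j$, and equals $2-(1-\gamma)\xi_j$ for $l=j$. Hence $B+\gamma A$ is a staircase.

For $z,\xi\in\Delta$, we have $\scal{z-\xi}{B\xi}=2\scal{z}{K\xi}+\scal{z-\xi}{\xi}\leq3$. Thus $\D\leq3$ on $\Delta$ for $T=B+N_\Delta$. Finally, $Ae_{n+1}=(2,\dots,2,1)$, so $\scal{\xi-e_{n+1}}{Ae_{n+1}}=1$ for every $\xi\in\Delta_n$. The result follows from Lemma~\ref{l:hide}.
\end{proof}

\section{Comparison with Bregman kernels}\label{sec:compare}

One might try to deduce Theorem~\ref{t:rate} from the Bregman theory, by replacing $T$ with a gradient that covers the same objectives. We show that this can cost a factor of order $d$. The construction superposes shears of increasing frequency, in the spirit of the laminate counterexamples to Korn's inequality in $L^1$ \cite{CFM05}.

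Let $\omega_i=3^i$, and define $T\colon\RR^d\to\RR^d$ by
\begin{equation}\label{e:shear}
(Tx)_j=4x_j+2\cos(\omega_jx_j)\sum_{i>j}\frac{\sin(\omega_ix_i)}{\omega_i}.
\end{equation}
We anchor $T$ at $(0,0)$. Let $\Theta$ be the set of convex $C^\infty$ functions $\theta$ on $\RR^d$ for which $T-\nabla\theta$ is monotone.

\begin{theorem}[A factor of order $d$]\label{t:sep}
The following hold:
\begin{enumerate}
\item\label{t:sep_T}
The map $T$ is a strongly monotone bijection. The equation $Tx=v$ reduces to $d$ successive scalar equations, each with derivative in $[3,5]$. Moreover, $\D(u)\leq(\|u\|+\frac18)^2$ for all $u\in\RR^d$.
\item\label{t:sep_f}
Let $f\colon\RR^d\to\RR$ be differentiable, and suppose that $f-\theta$ is convex for every $\theta\in\Theta$. Then
\begin{equation}\label{e:sep}
\limsup_{\|u\|\to+\infty}\frac{\D_f(u,0)}{\|u\|^2}\geq\frac d8
\quad\text{and}\quad
\limsup_{\|u\|\to+\infty}\frac{\D_{\nabla f}^{F_{\nabla f}}(u,0)}{\|u\|^2}\geq\frac d{32}.
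\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\sigma(x)=(\cos(\omega_ix_i))_{i\leq d}$.

\ref{t:sep_T}: Since $\sum_{i>j}\omega_i^{-1}\leq1/(2\omega_j)$, we have $\partial_j(Tx)_j\in[3,5]$. Also, $\partial_i(Tx)_j=2\sigma_i(x)\sigma_j(x)$ for $i>j$, and $\partial_i(Tx)_j=0$ for $i<j$. Thus $Tx=v$ is solved uniquely by back substitution, and
\begin{equation}\label{e:sym}
\tfrac12\big(T'(x)+T'(x)^\top\big)\succeq\sigma(x)\sigma(x)^\top+2\Id.
\end{equation}
Next, $Tz=4z+b$ with $|b_j|\leq3^{-j}$, so $\|b\|\leq\frac12$. Therefore
\begin{equation}
\scal{u-z}{Tz}=\tfrac14\scal{4u-4z}{4z+b}\leq\tfrac1{16}\|4u+b\|^2\leq\big(\|u\|+\tfrac18\big)^2.
\end{equation}

\ref{t:sep_f}: \emph{Step 1: for every $y\in\RR^d$, some $\theta\in\Theta$ satisfies $\nabla^2\theta(y)=\Id+\sigma(y)\sigma(y)^\top$.}
Choose a smooth periodic function $\beta$ with $-1/(2d)\leq\beta''\leq1=\beta''(0)$. This is possible because every smooth periodic function of mean zero is the second derivative of a periodic function. Let $\chi\colon\RR^d\to[0,1]$ be smooth, equal to $1$ near $y$, and supported in a ball on which $\sigma(y)\sigma(y)^\top\preceq\sigma(x)\sigma(x)^\top+\frac12\Id$. For $\eta>0$, put
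\begin{equation}
\theta(x)=\tfrac12\|x\|^2+\eta^2\chi(x)\,\beta\big(\scal{\sigma(y)}{x-y}/\eta\big).
\end{equation}
Then $\nabla^2\theta=\Id+\chi\beta''\,\sigma(y)\sigma(y)^\top+R$, where $R$ vanishes near $y$ and outside the support of $\chi$, and $\|R\|=O(\eta)$ uniformly. Choose $\eta$ so that $\|R\|\leq\frac12$. Since $\|\sigma(y)\|^2\leq d$, we obtain
\begin{equation}
0\preceq\nabla^2\theta(x)\preceq\sigma(x)\sigma(x)^\top+2\Id\qquad\text{for all }x.
\end{equation}
By \eqref{e:sym}, $\theta\in\Theta$.

\emph{Step 2: second differences of $f$.}
Let $\Omega=\sum_i\omega_i$ and $0<h\leq1/(2\Omega)$. For $x\in\RR^d$, choose $s(x)\in\{-1,1\}^d$ with $\scal{\sigma(x)}{s(x)}=\|\sigma(x)\|_1$. For $|t|\leq h$,
\begin{equation}
\scal{\sigma(x+ts(x))}{s(x)}^2\geq\rho(x):=\big(\|\sigma(x)\|_1-h\Omega\big)_+^2.
\end{equation}
Apply Step~1 at $y=x+ts(x)$. Near $y$, the resulting $\theta$ has second derivative greater than $\rho(x)$ in the direction $s(x)$. Since $f-\theta$ is convex, the function $t\mapsto f(x+ts(x))-\rho(x)t^2/2$ is locally convex on $[-h,h]$, and hence convex there. Thus
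\begin{equation}\label{e:second}
\tfrac12f(x+hs(x))+\tfrac12f(x-hs(x))-f(x)\geq\tfrac12h^2\rho(x).
\end{equation}

\emph{Step 3: a random walk.}
Let $\varepsilon_0,\varepsilon_1,\dots$ be independent uniform random signs. Set $Y_0=0$ and $Y_{N+1}=Y_N+h\varepsilon_Ns(Y_N)$. Given the past, each coordinate moves by $\pm h$ with equal probabilities, so it is a simple random walk. Hence $\EE Y_N=0$ and $\EE\|Y_N\|^2=Ndh^2$. Since $2\omega_ih\leq1$,
\begin{equation}
\EE\|\sigma(Y_N)\|_1\geq\sum_i\EE\cos^2(\omega_iY_{N,i})=\sum_i\frac{1+\cos^N(2\omega_ih)}2\geq\frac d2.
\end{equation}
By \eqref{e:second} and Jensen's inequality,
\begin{equation}
\EE\,\D_f(Y_N,0)=\EE f(Y_N)-f(0)\geq\tfrac12Nh^2\big(\tfrac d2-h\Omega\big)^2.
\end{equation}
Suppose that $\D_f(u,0)\leq a\|u\|^2+a'$ for all $u$. Letting $N\to+\infty$ and then $h\downarrow0$ gives $a\geq d/8$. As $\D_f(\cdot,0)$ is bounded on bounded sets, the first inequality in \eqref{e:sep} follows. The second follows from it, because
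\begin{equation}
\D_{\nabla f}^{F_{\nabla f}}(2u,0)\geq\scal{u}{\nabla f(u)-\nabla f(0)}\geq\D_f(u,0).\qedhere
\end{equation}
\end{proof}

\begin{remark}
The class $\Theta$ contains $\frac12\|\cdot\|^2$, so $\nabla f$ in \ref{t:sep_f} is surjective. It also contains all linear functions. By Remark~\ref{r:linear}, the factor of order $d$ therefore appears in the actual values $\theta(x_k)-\theta(u)$ produced by \eqref{e:MD} with $L=1$, for suitable distant points $u$ and linear objectives. The theorem concerns kernels that cover the whole class $\Theta$. It gives no lower bound for methods that adapt their kernel or their steps to a single objective.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For relatively smooth convex minimization, monotonicity of the kernel suffices for an $O(1/k)$ rate, provided that the iteration is anchored and its steps are solvable. The governing quantity is the smallest GBD, and the optimal constant for deterministic black-box methods is asymptotically $4$. This answers the first question of \cite{BDL21b}. Theorem~\ref{t:sep} answers the second in the sense of guarantees over a class of objectives. Our steps invert $T+\gamma\partial\psi$, and the GBD and its envelope measure their performance. We have not analysed the iteration of the GBD proximity operators themselves.

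Three questions remain open. Is $4$ still the optimal constant for potential kernels? Is it optimal when the kernel is known completely, or when the method is randomized? Is $d$ the largest possible order of the gap in Theorem~\ref{t:sep}?

\end{document}
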